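\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\LARGE \bf Speed-Limited Hybrid Heavy-Ball Systems:\\
Acceleration from Every State with Unknown Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization algorithm that runs inside a feedback loop should converge quickly from whatever state it is in, without being told the conditioning of its objective. We show that momentum resets can provide this property at Nesterov's rate. The proposed method caps the momentum at a slowly growing speed limit, and resets it when its component along one stored vector becomes small. The method is time-invariant, evaluates one gradient per iteration, and requires only an upper bound on the Lipschitz constant of the gradient. On smooth strongly convex objectives with condition number $\kappa$, it reduces the error to a fraction $\epsilon$ of the initial energy in $O(\sqrt{\kappa}\log(1/\epsilon))$ iterations, from every initial position, momentum and memory. On smooth convex objectives with compact sublevel sets, it converges at the rate $O(1/k^2)$. The absolute constants in these bounds are large. We also show that scalar feedback cannot replace the stored vector. Any deterministic law that selects Nesterov's momentum parameter in $[0,1]$ from the objective value and the lengths and angle of the current gradient and momentum needs order $\kappa^{0.618}$ iterations from some state, for arbitrarily large $\kappa$, even if it remembers all past measurements.
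\end{abstract}

\section{Introduction}

In feedback-based optimization, an algorithm is interconnected with a physical system and left running \cite{hauswirth}. Its objective can change without notice, and the momentum, timers and estimates left over from the old objective then become the initial condition for the new one. The appropriate guarantee is an exponential bound that holds uniformly over all states of the algorithm. Gradient descent has such a bound, with a time constant of order $\kappa = L/\mu$ on $\mu$-strongly convex objectives with $L$-Lipschitz gradient, and it does not use $\mu$. Nesterov's method improves the time constant to the optimal order $\sqrt{\kappa}$ \cite[Ch.~2]{nesterov}, but its momentum parameter depends on $\mu$, and no choice of constant coefficients removes this dependence \cite{arjevani}. Le and Teel \cite{le} asked to what extent feedback-based resets can make up for such uncertainty.

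The reset laws of \cite{le}, \cite{odonoghue} and \cite{teel} act when the momentum points uphill. For this type of test, global linear convergence has been proved, but not with a time constant of order $\sqrt\kappa$ \cite{bao24}, and there are strongly convex objectives on which the test never fires \cite{bao26}. A second family of methods does attain the order $\sqrt{\kappa}$ without knowledge of $\mu$, in some cases up to logarithms, by maintaining a restart period or a curvature estimate \cite{nesterov13,fercoq,alamo,lan}. Recent methods of this kind avoid restarts and also cover non-strongly convex objectives, either at the best iterate \cite{kuruzov}, or at the last iterate with a known optimal value and a logarithmic loss \cite{benedetti}. These guarantees start from a prescribed initialization. They are not uniform over, for example, an inherited restart period that is far too long. To our knowledge, no method has been shown to attain the order $\sqrt\kappa$ from all of its states without information on $\mu$ or on the optimal value.

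We construct such a method by changing the reset law of \cite{le}. The momentum is undamped below a speed limit, and the limit grows slowly when the momentum exceeds it. The momentum is sampled occasionally, and it is reset, together with the limit, when its component along the last sample falls to half the limit. No clock or objective value is used. Theorem~\ref{thm:main} gives Nesterov's exponential rate, up to an absolute constant, from every state. It also gives the last-iterate rate $O(1/k^2)$ for convex objectives, in terms of the radius of a sublevel set. Bounded velocities appear in \cite{maddison}, clipped momentum in \cite{cutkosky}, and the idea of stopping a trajectory when it turns in \cite{hoffman}. The new element of the analysis is a monotone secant slope, which shows that each premature reset is paid for by a fixed relative decrease in the slope of the objective.

We then show that the stored vector is essential. Theorem~\ref{thm:lower} concerns deterministic laws that choose the momentum parameter from scalar measurements of the current iteration. They may be discontinuous and may have arbitrary timers, logic and memory. For every such law, the worst-case complexity over all states and dimensions is at least of order $\kappa^{(\sqrt5-1)/2}$ along an unbounded sequence of condition numbers. Both results are for unconstrained problems with exact gradients and a fixed stepsize. They concern orders of growth, and our constants are too conservative to serve as tuning advice.

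\section{Problem Setting and Algorithmic Overview}

We study the minimization of $\phi:\Re^n\to\Re$ under the following assumption.

\begin{assumption}\label{as}
The objective $\phi$ is convex, has compact sublevel sets, and has an $L$-Lipschitz gradient.
\end{assumption}

Let $q^*$ be a minimizer and $\phi^*\coloneqq\phi(q^*)$. For a stepsize $h\in(0,1/L]$, we write Nesterov's method with momentum parameters $\beta_k\in[0,1]$ as
\begin{equation}\label{eq:nes}
y_k = q_k+p_k,\qquad d_k = p_k-h\nabla\phi(y_k),\qquad q_{k+1}=q_k+d_k,\qquad p_{k+1}=\beta_k d_k .
\end{equation}
Errors are measured against the initial energy
\[
U_0\coloneqq \phi(q_0)-\phi^*+\frac{|p_0|^2}{2h}.
\]

The Speed-Limited Hybrid Heavy-Ball Method (SHHB) has two further states, a speed limit $v\ge0$ and a stored vector $w\in\Re^n$. Fix $\theta\coloneqq10^{-7}$. After computing $d_k$ and $q_{k+1}$ by \eqref{eq:nes}, step $k$ forms
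\begin{equation}\label{eq:clip}
(\tilde v_{k+1},\tilde p_{k+1})\coloneqq
\begin{dcases}
(v_k,\ d_k) & \text{if } |d_k|\le v_k,\\
\Big(v_k+\theta(|d_k|-v_k),\ \ \tilde v_{k+1}\frac{d_k}{|d_k|}\Big) & \text{if } |d_k|>v_k,
\end{dcases}
\end{equation}
and then applies the first of the following cases whose condition holds:
\begin{equation}\label{eq:law}
(p_{k+1},v_{k+1},w_{k+1})\coloneqq
\begin{dcases}
(\tilde p_{k+1},\tilde v_{k+1},\tilde p_{k+1}) & \text{if } |d_k|>v_k \text{ and } \tilde v_{k+1}>(1+\theta)|w_k|,\\
(0,0,0) & \text{if } \ip{\tilde p_{k+1}}{w_k}\le \tfrac12\tilde v_{k+1}|w_k|,\\
(\tilde p_{k+1},\tilde v_{k+1},w_k) & \text{otherwise.}
\end{dcases}
\end{equation}
We call these cases a \emph{sample}, a \emph{reset} and a \emph{hold}. Each has the form $p_{k+1}=\beta_kd_k$ with $\beta_k\in[0,1]$. The initial state $(q_0,p_0,v_0,w_0)$ is arbitrary.

The reason for regulating speed is that, while the appropriate damping depends on $\mu$, the appropriate speed does not: it is of order $\sqrt{h(\phi-\phi^*)}$. A limit below this level grows, because the gradient keeps pushing against it. A trajectory above this level is confined to a sublevel set and must soon turn or slow down. The difficulty is that a trajectory can also turn at a much lower speed, in which case the reset discards useful momentum. Most of the next section is devoted to bounding the time lost in this way.

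\section{Exponential Rates with One Stored Vector}

\subsection{Proximal form of the dynamic equations}

Replacing $\phi$ by $h(\phi-\phi^*)$, we assume in the proofs of this section that $h=1$, that $\phi^*=0$, and that $\nabla\phi$ is $1$-Lipschitz. The method is homogeneous: replacing $\phi$ by $c^2\phi(\cdot/c)$ and multiplying the state by $c>0$ maps solutions to solutions. We use the following standard facts about Moreau envelopes \cite[Chs.~12 and 18]{bauschke}.

\begin{lemma}\label{lem:moreau}
A convex function $\phi$ has a $1$-Lipschitz gradient if and only if $\phi(y)=\min_z\{\psi(z)+\frac12|y-z|^2\}$ for a closed proper convex function $\psi$. In that case $\phi\le\psi$, the two functions have the same minimizers and minimum value, and $y\mapsto y-\nabla\phi(y)$ is nonexpansive. Moreover, $g=\nabla\phi(y)$ if and only if $g\in\partial\psi(y-g)$, and then $\phi(y)=\psi(y-g)+\frac12|g|^2$. If $\psi$ is $m$-strongly convex, then $\phi$ is $m/(1+m)$-strongly convex.
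\end{lemma}

Let $g_k\coloneqq\nabla\phi(y_k)=p_k-d_k$ and $a_k\coloneqq|d_k|$. For $k\ge1$, define
\[
\psi_k\coloneqq\psi(q_k),\qquad E_k\coloneqq\psi_k+\tfrac12|p_k|^2,\qquad \tilde E_k\coloneqq\psi_k+\tfrac12|\tilde p_k|^2 .
\]
Then $\phi(q_k)\le E_k\le\tilde E_k$ and $|p_k|\le v_k$ for $k\geq 1$. By Lemma~\ref{lem:moreau},
\begin{equation}\label{eq:sub}
\psi_{k+1}-\psi(z)\le\ip{g_k}{q_{k+1}-z},\qquad\forall z\in\Re^n .
\end{equation}

\begin{lemma}\label{lem:energy}
It holds that $\tilde E_1\le U_0$ and, for $k\ge1$,
\begin{align}
|d_k-\tilde p_{k+1}|&=\frac{1-\theta}{\theta}(\tilde v_{k+1}-v_k),\label{eq:loss}\\
E_k-\tilde E_{k+1}&\ge\frac{1-\theta}{2\theta}(\tilde v_{k+1}^2-v_k^2)\ge0 .\label{eq:energy}
\end{align}
In particular,
\begin{equation}\label{eq:almost}
\psi_j\ge\psi_k-\tfrac12\tilde v_j^2\qquad\text{for }1\le j\le k .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moreau} and convexity, $\tilde E_1\le\psi_1+\frac12a_0^2=\phi(y_0)-\ip{g_0}{p_0}+\frac12|p_0|^2\le U_0$. Equation \eqref{eq:loss} follows from \eqref{eq:clip}. Taking $z=q_k$ in \eqref{eq:sub} gives $\psi_k-\psi_{k+1}\ge\ip{d_k-p_k}{d_k}\ge\frac12(a_k^2-|p_k|^2)$. Hence $E_k-\tilde E_{k+1}\ge\frac12(a_k^2-|\tilde p_{k+1}|^2)$. This is zero if $a_k\le v_k$. Otherwise it is at least $\frac12(a_k-\tilde v_{k+1})(\tilde v_{k+1}+v_k)$, and \eqref{eq:loss} yields \eqref{eq:energy}. Finally, $\psi_k\le\tilde E_k\le\tilde E_j$ gives \eqref{eq:almost}.
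\end{proof}

For $1\le i<j$, we call $[i,j]$ a \emph{stretch} if none of the steps $i,\dots,j-2$ is a reset. On a stretch, $v_i\le\tilde v_{i+1}\le\dots\le\tilde v_j$. The next lemma bounds the time for which the limit can stay low while the objective has a definite slope.

\begin{lemma}\label{lem:time}
Let $[i,j]$ be a stretch and let $\bar v>0$ satisfy $\tilde v_j\le\bar v$. Let $z$ satisfy $\delta_k\coloneqq\psi_k-\psi(z)\ge40\bar v^2$ for $i<k\le j$.
\begin{enumerate}
\item[(a)] If $\tilde v_j-v_i\le\theta\bar v$, then $a_k\le2\bar v$ for $i\le k<j$, and $j-i\le4\bar v|q_j-z|/\delta_j$.
\item[(b)] If $|q_k-z|\le\rho\,\delta_k$ for $i<k\le j$, then $j-i\le(2/\theta)(1+4\bar v\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), \eqref{eq:loss} gives $\sum_{k=i}^{j-1}|d_k-\tilde p_{k+1}|\le\bar v$, so $a_k\le2\bar v$. Let $G_l\coloneqq\sum_{k=i}^{l-1}g_k$. Then $G_i=0$ and, for $i<l\le j$,
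\[
G_l=p_i-\tilde p_l-\sum_{k=i}^{l-1}(d_k-\tilde p_{k+1}),\qquad\text{so}\qquad |G_l|\le3\bar v .
\]
Sum \eqref{eq:sub}, using \eqref{eq:almost} on the left and summation by parts on the right:
\[
(j-i)(\delta_j-\tfrac12\bar v^2)\le\ip{G_j}{q_j-z}-\sum_{l=i}^{j-1}\ip{G_l}{d_l}\le3\bar v|q_j-z|+6\bar v^2(j-i).
\]
Since $\delta_j-6.5\bar v^2\ge\frac34\delta_j$, this proves (a).

For (b), mark the steps with $\lfloor\tilde v_{k+1}/(\theta\bar v)\rfloor>\lfloor v_k/(\theta\bar v)\rfloor$. There are at most $1/\theta$ of them. The other steps form at most $1+1/\theta$ stretches, and (a) applies to each.
\end{proof}

\subsection{A monotone secant slope}

An \emph{epoch} is a stretch $[s,t]$ such that steps $s-1$ and $t-1$ are resets and $\psi_t>0$. It starts from $(p_s,v_s,w_s)=(0,0,0)$. We have $d_s\neq0$, since otherwise $q_s$ would be a minimizer and $\psi_t=0$. Thus step $s$ is a sample, and the final limit $\bar v\coloneqq\tilde v_t$ is positive.

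Given an epoch and a point $z$, let $r_k\coloneqq|z-q_k|$ and $e_k\coloneqq(z-q_k)/r_k$, and define
\[
W_k\coloneqq\psi_k-\psi(z)+Y_k,\qquad Y_s\coloneqq0,\qquad Y_k\coloneqq\tfrac12|\tilde p_k-\tilde v_ke_k|^2\quad(s<k\le t).
\]
The term $Y_k$ vanishes when the momentum points toward $z$ at full speed. The ratio $W_k/r_k$ is a corrected secant slope, and we show that lower bounds on it propagate backward in time.

\begin{lemma}\label{lem:secant}
Let $[s,t]$ be an epoch, $s\le k<t$ and $0<\sigma\le4\bar v$, and suppose that $\psi_{k+1}-\psi(z)\ge40\bar v^2$. If $W_{k+1}\ge\sigma r_{k+1}$, then $W_k\ge\sigma r_k$.
\end{lemma}

\begin{proof}
By homogeneity, take $\bar v=1$. Write $p,v,d,g,a$ for the quantities with index $k$, and $\tilde v,r,e,Y$ for those with index $k+1$. Let $\delta\coloneqq\psi_{k+1}-\psi(z)$. Note that $Y_k=\frac12|p-ve_k|^2$, also when $k=s$.

By \eqref{eq:sub}, $\psi_k-\psi_{k+1}\ge-\ip{g}{d}\ge a(a-1)$, so in particular $q_k\ne z$. Since $r_k\le r+a$,
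\[
W_k-\sigma r_k\ge\delta-\sigma r+a(a-5).
\]
The right-hand side is positive if $\sigma r\le33$. It is also positive if $a\ge6$, because $\delta-\sigma r\ge-Y\ge-2$. We may therefore assume that $\sigma r>33$, hence $r>8$, and that $m\coloneqq\max\{a,v\}<6$.

Define $\tau\coloneqq m-\ip de\ge0$, $\Delta\coloneqq r+m-r_k$ and $\alpha\coloneqq-\ip ge$. From $r_k=|re+d|$ we obtain $r_k\ge r+m-\tau$ and $r_k^2\le(r+m)^2-2r\tau$. Thus
\begin{equation}\label{eq:Delta}
\tfrac47\tau\le\frac{r\tau}{r+m}\le\Delta\le\tau .
\end{equation}
If $a\le v$, then $Y=\frac12|d-ve|^2\le v\tau$. If $a>v$, then $Y=\tilde v^2\tau/a$. In both cases $mY\le\tau$. Since \eqref{eq:sub} gives $\alpha\ge\delta/r\ge\sigma-Y/r$, we have
\begin{equation}\label{eq:alpha}
m\alpha\ge m\sigma-\tau/r .
\end{equation}

Let the subscript $\perp$ denote the component orthogonal to $e$. We claim that
\begin{equation}\label{eq:core}
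-\ip gd+\tfrac12|p-ve|^2\ge Y+m\alpha+\tfrac12v|g_\perp|^2 .
\end{equation}
For $k=s$, the left-hand side is $a^2=a\alpha+a\tau$ and $Y=\theta^2a\tau$, so \eqref{eq:core} holds. For $k>s$, we rewrite the left-hand side as
\[
\tfrac12\alpha^2+\tfrac12|g_\perp|^2+v\alpha+\tfrac12|d-ve|^2 .
\]
This proves \eqref{eq:core} if $a\le v$. If $a>v$, we have $\frac12|d-ve|^2=\frac12(a-v)^2+v\tau$ and $\frac12\alpha^2+\frac12(a-v)^2\ge(a-v)\alpha$, so it suffices to check that $\tilde v^2\le av$. Nonexpansiveness in Lemma~\ref{lem:moreau} gives $a\le|y_k-y_{k-1}|\le a_{k-1}+2v$, and \eqref{eq:clip} gives $a_{k-1}\le v/\theta$. Hence
\[
\tilde v^2-av=(a-v)\big(\theta^2a-(1-\theta)^2v\big)\le0,
\]
and \eqref{eq:core} follows.

It remains to account for the difference $Y_k-\frac12|p-ve|^2=v\ip p{e-e_k}$. Because $v-\ip p{e_k}\ge0$ and $r_k\le r+m$,
\[
(r+m)(v-\ip p{e_k})\ge vr_k-r\ip pe-\ip pd .
\]
Subtract $(r+m)(v-\ip pe)$ from both sides and use $p_\perp=d_\perp+g_\perp$ to obtain
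\[
(r+m)\ip p{e-e_k}\ge-v\Delta+\tau\ip pe-\ip{p_\perp}{d_\perp}\ge-2\tau-|d_\perp|^2-|g_\perp||d_\perp| .
\]
Since $|d_\perp|^2\le2m\tau\le12\tau$ and $r>8$,
\begin{equation}\label{eq:rot}
\ip p{e-e_k}\ge-\frac{14\tau}r-\frac{6\tau}{r^2}-\tfrac12|g_\perp|^2\ge-\frac{15\tau}r-\tfrac12|g_\perp|^2 .
\end{equation}
Combining \eqref{eq:alpha}, \eqref{eq:core} and \eqref{eq:rot} with $v\le1$ yields
\[
W_k\ge\delta+Y+m\sigma-\frac{16\tau}r\ge\sigma r_k+\sigma\Delta-\frac{16\tau}r .
\]
By \eqref{eq:Delta}, $\sigma\Delta\ge\frac47\cdot33\,\tau/r\ge16\tau/r$, which completes the proof.
\end{proof}

\subsection{The cost of a reset}

For $0\le\lambda<\psi(q)<\infty$, define the slope from $q$ down to the level $\lambda$ by
\[
S(q,\lambda)\coloneqq\sup\Big\{\frac{\psi(q)-\psi(z)}{|q-z|}:\ \psi(z)\le\lambda\Big\}.
\]
This is nondecreasing in $\lambda$. Moving $z$ toward $q$ does not decrease the ratio, and $\psi$ is continuous on the segment between them. Hence the supremum is attained at the point of $\{\psi\le\lambda\}$ nearest to $q$, where $\psi=\lambda$. Let
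\[
\eta\coloneqq300\,\theta,\qquad\gamma\coloneqq1/(1+10^{-4}).
\]

\begin{lemma}\label{lem:reset}
Let $[s,t]$ be an epoch and $\ell\coloneqq\bar v^2/(3\theta)$. Then $\psi_t\le\psi_s-\ell$. If $\lambda^*\coloneqq\psi_t-\eta\ell\ge0$ and $\sigma\coloneqq S(q_t,\lambda^*)$, then also
\begin{enumerate}
\item[(a)] $S(q_t,\lambda)\le S(q_s,\lambda)$ for all $\lambda\in[0,\lambda^*]$,
\item[(b)] $t-s\le26\sqrt{\ell/\theta}\,/\sigma$,
\item[(c)] $\sigma\le\gamma\,S(q_s,\psi_s-\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let step $i-1$ be the last sample in the epoch, so that $s<i<t$. The stored vector is $w=p_i$ from then on, and $|w|=v_i$. Since steps $i,\dots,t-1$ are not samples, $\bar v\le(1+\theta)v_i$ and $a_{t-1}\le2v_{t-1}$. The first inequality and \eqref{eq:energy} give
\begin{equation}\label{eq:drop}
\max\{\psi_i,\psi_t\}\le E_i\le\psi_s-\frac{1-\theta}{2\theta}v_i^2\le\psi_s-\ell .
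\end{equation}
The second gives $|g_{t-1}|\le3\bar v$, so by \eqref{eq:sub} every slope $S(q_t,\lambda)$ is at most $3\bar v$.

Let $\lambda\in[0,\lambda^*]$ and let $z$ attain $S(q_t,\lambda)$, with $\psi(z)=\lambda$. Since $\eta\ell=100\bar v^2$, \eqref{eq:almost} shows that $\psi_k-\psi(z)\ge99\bar v^2$ for $s<k\le t$. Starting from $W_t\ge S(q_t,\lambda)r_t$, Lemma~\ref{lem:secant} yields
\begin{equation}\label{eq:prop}
W_k\ge S(q_t,\lambda)\,r_k,\qquad s\le k\le t .
\end{equation}
The case $k=s$ is (a).

From now on take $\lambda=\lambda^*$, so that $r_t=100\bar v^2/\sigma$. Because $Y_k\le2\bar v^2$, \eqref{eq:prop} allows $\rho=1.05/\sigma$ in Lemma~\ref{lem:time}(b). Using $1\le3\bar v/\sigma$, we get $t-s\le15\bar v/(\theta\sigma)$, which implies (b).

For (c), Lemma~\ref{lem:time}(a) applied to $[i,t]$ gives $|q_t-q_i|\le2\bar v(t-i)\le0.08\,r_t$. Hence $r_i\le1.08\,r_t$ and $|e_i-e_t|\le0.16$. Let $u\coloneqq w/|w|=p_i/v_i$. The reset condition reads $\ip{\tilde p_t}u\le\bar v/2$, so
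\[
\tfrac12\bar v\le|\bar vu-\tilde p_t|\le(1+\theta)|p_i-v_ie_i|+0.16\,\bar v+|\bar ve_t-\tilde p_t| .
\]
One of the two norms on the right is therefore at least $\bar v/6$. That is, $Y_k\ge\bar v^2/72$ for some $k\in\{i,t\}$.

Let $z'$ be the midpoint of $q_k$ and $z$, and use primes for the quantities defined with $z'$. Then $r_k'=r_k/2$, $Y_k'=Y_k$ and $\psi_k-\psi(z')\ge\frac12(\psi_k-\psi(z))$. By \eqref{eq:prop},
\[
\frac{W_k'}{r_k'}\ge\frac{W_k+Y_k}{r_k}\ge\sigma\Big(1+\frac1{72\cdot108}\Big)\ge\frac\sigma\gamma .
\]
We have $\sigma/\gamma\le4\bar v$, and \eqref{eq:almost} gives $\psi_j-\psi(z')\ge49\bar v^2$ for $s<j\le k$. Lemma~\ref{lem:secant} now yields $W_s'\ge(\sigma/\gamma)r_s'$. Since $\psi(z')\le\psi_k\le\psi_s-\ell$ by \eqref{eq:drop}, this proves (c).
\end{proof}

Lemma~\ref{lem:reset} says nothing about the levels within $\eta\ell$ below $\psi_t$, and many short epochs may occur there. The next lemma shows that they change the total time only by a constant factor. Given positive numbers $\ell_1,\dots,\ell_m$ and $i<j$, we say that $j$ \emph{clears} $i$ if
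\[
\ell_{k+1}+\dots+\ell_j\ge\eta\,\ell_k\qquad\text{for all }k\text{ with }i\le k<j .
\]

\begin{lemma}\label{lem:seq}
Let $\rho_1,\dots,\rho_m\in(0,\rho]$ satisfy $\rho_i\le\gamma\rho_j$ whenever $j$ clears $i$. Then
\[
\sum_{i=1}^m\rho_i\sqrt{\ell_i}\le120\,\rho\,\Big(\sum_{i=1}^m\ell_i\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $i_1\coloneqq1$, and let $i_{b+1}$ be the first index that clears $i_b$, as long as one exists. These indices cut the list into consecutive groups $b=1,\dots,B$, where group $b$ starts at $i_b$. Let $L_b$ be the sum of $\ell_i$ over group $b$. Since $i_{b+1}$ clears every member of group $b$, all $\rho_i$ in group $b$ are at most $\gamma^{B-b}\rho$.

A member $j>i_b$ of group $b$ does not clear $i_b$, so $\ell_{k+1}+\dots+\ell_j<\eta\ell_k$ for some $k\in[i_b,j)$. Start from the last member, and pass from $j$ to $k$ until $i_b$ is reached. Adding the resulting inequalities gives $L_b-\ell_{i_b}\le\eta L_b$. Apply the induction hypothesis to each group with its first member removed, and then the Cauchy--Schwarz inequality:
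\[
\sum_{i=1}^m\rho_i\sqrt{\ell_i}\le(1+120\sqrt\eta)\,\rho\sum_{b=1}^B\gamma^{B-b}\sqrt{L_b}\le\frac{1+120\sqrt\eta}{\sqrt{1-\gamma^2}}\,\rho\,\Big(\sum_{b=1}^BL_b\Big)^{1/2}.
\]
The last fraction is at most $1.66\cdot71<120$.
\end{proof}

\subsection{Convergence rates}

We can now state the main result, in the original units.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\phi$ satisfy Assumption~\ref{as}, let $h\in(0,1/L]$, and start SHHB from any $(q_0,p_0,v_0,w_0)\in\Re^n\times\Re^n\times\Re_{\ge0}\times\Re^n$.
\begin{enumerate}
\item[(a)] If $\phi$ is $\mu$-strongly convex and $\kappa\coloneqq1/(h\mu)$, then
\begin{equation}\label{eq:rate}
\phi(q_k)-\phi^*\le2U_0\exp\Big(-\frac k{C\sqrt\kappa}\Big),\qquad\forall k\ge0 .
\end{equation}
\item[(b)] With $R\coloneqq\max\{|q-q^*|:\phi(q)-\phi^*\le U_0\}$, it holds that
\[
\phi(q_k)-\phi^*\le\frac{C\,(U_0+R^2/h)}{k^2},\qquad\forall k\ge1 .
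\]
\end{enumerate}
\end{theorem}

\begin{proof}
We return to the normalization $h=1$, $\phi^*=0$, and prove the following claim. If $1\le k_0\le k_1$, and if $H/2<E_k\le H$ and $|q_k-q^*|\le D$ for all $k\in[k_0,k_1]$, then
\begin{equation}\label{eq:half}
k_1-k_0+1\le C_0\big(1+D/\sqrt H\big),
\end{equation}
where $C_0$ is absolute. By homogeneity, take $H=2$. The resets cut $[k_0,k_1]$ into a list of consecutive epochs and at most two other stretches, one at each end.

Consider one of the end stretches, about whose initial memory nothing is known. Its steps with $\tilde v_{k+1}\le1/10$ come first. Lemma~\ref{lem:time}(b), with $z=q^*$, $\bar v=1/10$ and $\rho=2D$, bounds their number by $(2/\theta)(1+D)$. Among the remaining steps, $v^2$ grows by at least $2\theta/100$ from one sample to the next, so $E$ falls by at least $(1-\theta)/100$ by \eqref{eq:energy}. There are thus at most $102$ samples among them. During consecutive holds, $w$ is constant and nonzero, and $\ip{d_k}{w/|w|}>1/20$. At most $40D$ holds can therefore occur in a row. Hence each end stretch has length $O(1+D)$.

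Now number the epochs $1,\dots,m$. Let epoch $i$ lead from the point $x_i$ to the point $x_{i+1}$, and let $\ell_i,\lambda_i^*,\sigma_i$ be as in Lemma~\ref{lem:reset}. Since $\psi(x_i)\in(1,2]$ for $1\le i\le m+1$, we have $\sum_i\ell_i\le1$ and $\lambda_i^*\ge0$. Taking $z=q^*$ in the definition of $S$ shows that $\rho_i\coloneqq1/\sigma_i\le D$.

Suppose that $j$ clears $i$, and let $\lambda\coloneqq\psi(x_j)-\ell_j\geq 0$. For $i\le k<j$,
\[
\lambda\le\psi(x_{k+1})-(\ell_{k+1}+\dots+\ell_j)\le\lambda_k^* .
\]
Apply Lemma~\ref{lem:reset}(c) to epoch $j$, and Lemma~\ref{lem:reset}(a) to the epochs strictly between $i$ and $j$:
\[
\sigma_j\le\gamma S(x_j,\lambda)\le\gamma S(x_{i+1},\lambda)\le\gamma S(x_{i+1},\lambda_i^*)=\gamma\sigma_i .
\]
Thus $\rho_i\le\gamma\rho_j$. By Lemmas~\ref{lem:reset}(b) and \ref{lem:seq}, the epochs last at most $26\cdot120\,D/\sqrt\theta$ steps in total. This proves \eqref{eq:half}.

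Recall that $E_k$ is nonincreasing and that $\phi(q_k)\le E_k\le U_0$. In case (a), we may take $D=\sqrt{2\kappa H}$. Applying \eqref{eq:half} with $H=U_0,U_0/2,\dots$ shows that each halving takes $O(\sqrt\kappa)$ steps, which gives \eqref{eq:rate}. In case (b), take $D=R$ and suppose that $E_k>0$. Summing \eqref{eq:half} over the values $H=2^{-j}U_0\ge E_k$ gives $k=O\big((\sqrt{U_0}+R)/\sqrt{E_k}\big)$, which is the stated bound.
\end{proof}

\begin{remark}
The bounds do not involve $v_0$ or $w_0$. If the objective is replaced at an unknown time by another strongly convex one with $L$-Lipschitz gradient, then \eqref{eq:rate} holds again from that time on, with the energy and the condition number of the new objective. The change need not be detected.
\end{remark}

\section{Exponential Rates with Scalar Feedback}

\subsection{Scalar feedback laws}

In this section $h=L=1$. A \emph{scalar feedback law} consists of an arbitrary set $\Xi$ and an arbitrary map $\mathcal K$, the same in every dimension, which closes the loop in \eqref{eq:nes} through
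\begin{equation}\label{eq:scalar}
(\beta_k,\xi_{k+1})=\mathcal K\big(\xi_k,\ |p_k|,\ |d_k|,\ \ip{p_k}{d_k},\ \phi(y_k)\big)\in[0,1]\times\Xi .
\end{equation}
These measurements determine $|g_k|$ and $\ip{g_k}{d_k}$, and $\xi_k$ may record their entire history. The class contains all momentum schedules with values in $[0,1]$, the gradient restart of \cite{odonoghue} and the speed restart of \cite{su}. It also contains the methods HHB-Nes and HiHB-Nes of \cite{le}, when their sign test uses the most recently computed gradient. It does not contain laws that query additional points or keep additional vectors.

For $\epsilon_0\in(0,1)$, let $N(\kappa)$ be the supremum of the first time $k\ge1$ at which $\phi(q_k)-\phi^*\le\epsilon_0U_0$. The supremum is over all dimensions, all $(1/\kappa)$-strongly convex $\phi$ with $1$-Lipschitz gradient, and all initial states $(q_0,p_0,\xi_0)$. A bound of the form \eqref{eq:rate} implies $N(\kappa)=O(\sqrt\kappa)$.

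We construct objectives by convex interpolation, as in \cite{taylor}.

\begin{lemma}\label{lem:interp}
Let $m>0$, and let finitely many triples $(x_j,g_j,F_j)$ satisfy
\[
B_{ij}\coloneqq F_i-F_j-\ip{g_j}{x_i-x_j}\ge\tfrac m2|x_i-x_j|^2,\qquad\forall i,j .
\]
Define $Q_j(z)\coloneqq F_j+\ip{g_j}{z-x_j}+\frac m2|z-x_j|^2$ and $\kappa'\coloneqq1+1/m$. Then there is a $(1/\kappa')$-strongly convex $\phi$ with $1$-Lipschitz gradient such that $\phi^*=\min_z\max_jQ_j(z)\le\min_jF_j$ and
\[
\nabla\phi(x_j+g_j)=g_j,\qquad\phi(x_j+g_j)=F_j+\tfrac12|g_j|^2,\qquad\phi(x_j)\ge F_j-\tfrac12|g_j|^2 .
\]
If $q_0+p_0=x_j+g_j$, then $U_0\le\kappa'|g_j|^2+2|p_0|^2$.
\end{lemma}

\begin{proof}
The function $\psi\coloneqq\max_jQ_j$ is $m$-strongly convex, with $\psi(x_j)=F_j$ and $g_j\in\partial\psi(x_j)$. Let $\phi$ be its Moreau envelope and apply Lemma~\ref{lem:moreau}. The bound on $\phi(x_j)$ follows from convexity. The bound on $U_0$ follows from $\phi(y_0)-\phi^*\le\frac12\kappa'|g_j|^2$ and $\phi(q_0)\le\phi(y_0)+|g_j||p_0|+\frac12|p_0|^2$.
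\end{proof}

\subsection{Two trajectories with the same measurements}

We compare two trajectories that turn by the same small angle at every step. The first descends a long valley, where a high speed is needed. The second rotates about a minimizer, in the spirit of the cycles in \cite{goujaud}, and there the speed must be removed. A law of the form \eqref{eq:scalar} cannot tell them apart.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\epsilon_0,\kappa_0>0$ such that, for every scalar feedback law, every $\kappa\ge\kappa_0$ and every $T\in[\sqrt\kappa,\kappa]$,
\begin{equation}\label{eq:trade}
N(\kappa)\ge c_0T\qquad\text{or}\qquad N(\kappa T)\ge c_0\kappa .
\end{equation}
In particular, with $\nu\coloneqq(\sqrt5-1)/2$, it holds that $\limsup_{\kappa\to\infty}N(\kappa)/\kappa^\nu\ge c_0$.
\end{theorem}

\begin{proof}
Below, $c$ and $C$ denote positive absolute constants. We use a small constant $\lambda>0$, on which they do not depend. For a large integer $M$, let
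\begin{equation}\label{eq:param}
\varepsilon\coloneqq\frac1{2M-1},\qquad K\coloneqq\Big\lfloor\frac1{16\varepsilon}\Big\rfloor,\qquad\text{and take}\quad V\in\Big[\frac4{\lambda\sqrt\varepsilon},\ \frac1{8\varepsilon}\Big].
\end{equation}

First, we generate the measurements without reference to an objective. Start from any $\xi_0$, with $b_0\coloneqq0$ and $F_{-1}\coloneqq0$. For $0\le k\le2K$, let $\sigma_k\coloneqq1-4\varepsilon k\in[\frac12,1]$ and
\begin{equation}\label{eq:rec}
a_k\coloneqq(1-2\varepsilon)b_k+\sigma_k,\qquad F_k\coloneqq F_{k-1}-a_k(\sigma_k+\varepsilon),\qquad G_k\coloneqq(a_k-b_k)^2+2\varepsilon a_kb_k .
\end{equation}
Supply $\big(b_k,\ a_k,\ (1-\varepsilon)a_kb_k,\ F_k+\frac12G_k\big)$ to \eqref{eq:scalar}, and set $b_{k+1}\coloneqq\beta_ka_k$. Then $b_{k+1}\le b_k+1$, and
\begin{equation}\label{eq:bounds}
b_k\le2V\quad\Longrightarrow\quad0\le a_k-b_k\le1,\quad a_k\le3V,\quad G_k\le13\varepsilon V^2 .
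\end{equation}

Let $u_{-1},\dots,u_{2K}$ be unit vectors with $\ip{u_i}{u_j}=1-\chi(i-j)$, where $\chi$ is even and $\chi(1)=\varepsilon$. Define
\[
x_k\coloneqq\sum_{l=0}^ka_lu_l,\qquad g_k\coloneqq b_ku_{k-1}-a_ku_k,
\]
so that $|g_k|^2=G_k$. Suppose that Lemma~\ref{lem:interp} applies to these data on an interval of indices starting at $j$. Start the closed loop from position $x_j-a_ju_j$, momentum $b_ju_{j-1}$ and memory $\xi_j$. By induction, it queries the points $x_k+g_k$, receives exactly the measurements above, and visits the points $x_k$ of that interval.

To verify the hypothesis of the lemma, let $P(t)\coloneqq\chi(t+1)-(2t+1)\varepsilon$, so that $P(0)=0$. A direct computation from \eqref{eq:rec} gives
\begin{equation}\label{eq:Gamma}
\Gamma_j(t)\coloneqq-\ip{g_j}{u_{j+t}}-\sigma_{j+t}-\varepsilon=(4t-1)\varepsilon-(a_j-b_j)\chi(t)+b_j\big(P(t)-P(t-1)\big),
\end{equation}
and
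\begin{equation}\label{eq:B}
B_{ij}=\sum_{t=1}^{i-j}a_{j+t}\Gamma_j(t)\quad(i>j),\qquad B_{ij}=-\sum_{t=i-j+1}^0a_{j+t}\Gamma_j(t)\quad(i<j).
\end{equation}

\emph{Case 1: $b_k\le2V$ for all $k\le K$.} For $K<k\le2K$, disregard the law, set $b_k\coloneqq V$, and recompute \eqref{eq:rec}. These indices serve only to extend the valley. Take orthonormal vectors $f_l$, let $\omega_k\coloneqq f_{k+1}+\dots+f_{k+M}$, and let $u_k$ be the normalization of $\omega_k+\omega_{k+1}$. Then $\chi(t)=(2|t|-1)\varepsilon$ for $1\le|t|<M$, which covers all the lags in use.

For $t\ge1$ we have $P(t)=P(t-1)$, and for $t\le0$ we have $P(t)\le P(t-1)$. By \eqref{eq:bounds} and \eqref{eq:Gamma},
\[
\Gamma_j(t)\ge\varepsilon t\quad(t\ge1),\qquad-\Gamma_j(t)\ge\varepsilon(|t|+1)\quad(t\le0).
\]
Let $a_{(1)},a_{(2)},\dots$ be the step lengths between $x_j$ and $x_i$, listed starting from $x_j$. Then $B_{ij}\ge\varepsilon\sum_tt\,a_{(t)}$, while
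\[
|x_i-x_j|^2\le\Big(\sum_ta_{(t)}\Big)^2\le6V\sum_tt\,a_{(t)} .
\]
Lemma~\ref{lem:interp} thus applies to the indices $0,\dots,2K$, with $m=\varepsilon/(3V)$ and $\kappa'\le4V/\varepsilon$. The closed loop follows the data through index $K$, and $U_0\le4V/\varepsilon$. Since $\phi^*\le F_{2K}\le F_K-KV/2$, we have for $k\le K$ and small $\varepsilon$ that
\[
\phi(x_k)-\phi^*\ge\frac{KV}2-\frac{13\varepsilon V^2}2\ge\frac V{40\varepsilon}.
\]
Hence $N(4V/\varepsilon)\ge K$ if $\epsilon_0<1/160$.

\emph{Case 2: there is a first $k^*\le K$ with $b_{k^*}>2V$.} Then $k^*>2V$. Let $J$ consist of the $\lfloor\lambda V\rfloor$ indices immediately preceding $k^*$. Because $b_{k+1}\le b_k+1$, we have $b_k\in[(2-\lambda)V,2V]$ on $J$, and the total variation of $b_k$ on $J$ is at most $3\lambda V$. Thus $a_k\in[V,3V]$ on $J$, with total variation at most $4\lambda V$.

Choose $\omega>0$, of order $\sqrt\varepsilon$, so that the mean of $\cos\zeta$ over $\zeta\in[\omega,2\omega]$ is $1-\varepsilon$. Let $u_k$ be the function $\zeta\mapsto(\cos k\zeta,\sin k\zeta)$ in the $L^2$ space of the uniform probability measure on $[\omega,2\omega]$. These finitely many vectors span a Euclidean space. We have
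\[
\chi(t)=1-\cos(3\omega t/2)\,\frac{\sin(\omega t/2)}{\omega t/2}.
\]
With $\pi(t)\coloneqq\min\{1,\varepsilon t^2\}$, it follows that $c\pi(t)\le\chi(t)\le C\pi(t)$ and $\chi(t)=\varepsilon t^2+O(\varepsilon^2t^4)$. For small $\lambda$ and $\varepsilon$, we also have
\[
c\,\pi(t)\le P(t)\le C\,\pi(t)\qquad\text{for integers }|t|\le\lambda/\varepsilon .
\]
Indeed, if $\varepsilon t^2$ is below a small constant, this follows from $P(t)=\varepsilon t^2+O(\varepsilon^2t^4)$. Otherwise $\chi(t+1)\ge c$, while $|2t+1|\varepsilon\le3\lambda$.

Let $i,j\in J$, and insert the three terms of \eqref{eq:Gamma} into \eqref{eq:B}. The first contributes a nonnegative amount. The second contributes at most $C\lambda V^2\pi(i-j)$ in absolute value. By summation by parts and the bound on the variation of $a_k$, the third contributes at least $(c-C\lambda)V^2\pi(i-j)$. So, for small $\lambda$,
\[
B_{ij}\ge2c_1V^2\pi(i-j),
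\]
where $c_1>0$ does not depend on $\lambda$. A sum of $t$ consecutive vectors $u_l$ has norm at most $\min\{t,1/\sin(\omega/2)\}$. Another summation by parts therefore gives $|x_i-x_j|^2\le CV^2\pi(i-j)/\varepsilon$. Lemma~\ref{lem:interp} applies on $J$ with $m=c\varepsilon$, and we can choose this constant so that
\[
Q_j(x_i)\le F_i-c_1V^2\pi(i-j),\qquad\forall i,j\in J .
\]

Let $i_0<i_1$ be the endpoints of $J$, and let $z\coloneqq(x_{i_0}+x_{i_1})/2$. By \eqref{eq:param}, every $j\in J$ is at distance at least $1/\sqrt\varepsilon$ from one of the endpoints. Convexity of $Q_j$ then gives
\[
\phi^*\le\max_{j\in J}Q_j(z)\le F_{i_0}-\tfrac12c_1V^2 .
\]
On the other hand, \eqref{eq:rec} and \eqref{eq:bounds} give $\phi(x_k)\ge F_{i_0}-6\lambda V^2-7\varepsilon V^2$ for $k\in J$. For small $\lambda$ and $\varepsilon$, the error stays above $c_1V^2/4$ throughout $J$, while Lemma~\ref{lem:interp} gives $U_0\le CV^2$. Hence $N(C/\varepsilon)\ge\lfloor\lambda V\rfloor$ if $\epsilon_0$ is a small absolute constant.

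Finally, fix $\lambda$, and let $\kappa$ and $T$ be given. For a large constant $C_1$ and $\kappa\ge\kappa_0$, choose $M$ with $\varepsilon\in[C_1/\kappa,2C_1/\kappa]$, and let $V\coloneqq\min\{T,1/(8\varepsilon)\}$. Then \eqref{eq:param} holds, $V\ge T/(16C_1)$, $4V/\varepsilon\le\kappa T$ and $C/\varepsilon\le\kappa$. The two cases now give \eqref{eq:trade}. For the last statement, take $T=\kappa^\nu$ and note that $(\kappa T)^\nu=\kappa$.
\end{proof}

\begin{remark}
The memory state used in Case 2 is a reachable one. The data with indices below $k^*$ satisfy the interpolation inequalities of Case 1, so the law reaches $\xi_{i_0}$ and the speed $b_{i_0}$ on a valley, starting at rest from any prescribed $\xi_0$. A single change of objective therefore suffices to expose the slowdown. The theorem does not conflict with accelerated guarantees for a fixed objective and a fresh initialization.
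\end{remark}

Taking $T$ to be a large multiple of $\sqrt\kappa$ in \eqref{eq:trade} shows that a scalar law with complexity of order $\sqrt\kappa$ at one condition number $\kappa$ has complexity at least of order $\hat\kappa^{2/3}$ at a condition number $\hat\kappa$ of order $\kappa^{3/2}$. SHHB uses the same iteration \eqref{eq:nes} and attains the order $\sqrt\kappa$ at all condition numbers, because its stored vector reveals whether small turns accumulate.

\end{document}
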